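# Performance of Impatient Agents With Redesigned Utility Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent may have to use a discount factor $\gamma$ smaller than the correct factor $\gamma_*$. Tětek, Sklenka and Gavenčiak bound the resulting loss by an explicit quantity $f_{\rm disc}$ and treat a wrong utility function as a further source of loss. We ask whether a wrong utility function can instead cancel the impatience. It may be any bounded function of the history, but it must work in every environment.

For a deterministic utility function, the answer is no: the loss can always be made to return to $f_{\rm disc}$. For an agent with optimization error $\epsilon$, we determine how long the loss can be postponed. We also show that its best time average is of order $1/\ln(1/\epsilon)$, and find the leading constant.

Randomness changes the answer. If the stakes are set by a lottery that the environment cannot see, the expected loss at every time is $O(\epsilon^{\ln\gamma_*/\ln(\gamma\gamma_*)})$. No randomized utility function improves on this by more than a constant factor.

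## 1 Introduction

Long horizons are hard to optimize over, so agents are often made more impatient than their designers. Tětek, Sklenka and Gavenčiak [13], working in the self-modification model of Everitt et al. [4], bound the cost of this impatience. They also bound the cost of an incorrect utility function, and they combine the two bounds by adding them. Their utility functions, however, may depend on the entire history. This freedom might let a designer play one imperfection against the other.

Choosing rewards to offset an agent's limitations was studied by Sorg et al. [11]. When the environment is known, a short horizon can be repaired by building the correct value function into the reward [3, 7]. Economists likewise design incentives for impatient agents using knowledge of the technology [9], and the optimal contracts can go through cycles [5].

When the lifetime is finite, Tessler and Mannor [12] show that a surrogate reward can preserve the ordering of all trajectories. The underlying device is well known: multiply the reward at step $t$ by $(\gamma_*/\gamma)^t$ (compare [2, 8]). Over an infinite lifetime, this multiplier is unbounded. The negative results of Pitis [8] and Skalse and Abate [10] on unequal discount factors concern Markovian rewards, and Pitis escapes his impossibility theorem through history dependence.

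We know of no earlier guarantee better than $f_{\rm disc}$ that uses bounded utilities and holds in all environments at all times. We also know of no lower bound covering all history-dependent utility functions. We give both, and our upper and lower bounds match.

### 1.1 Summary of our results

As in [13], the loss at time $t$ is the correct value that the agent fails to attain from time $t$ onwards. It is not discounted by the preceding $t$ steps.

**Informal result statements**

*At the start*, optimization precision can be exchanged for patience at a polynomial rate.

*In the long run*, no deterministic utility function has a better worst case than the correct one, up to $O(\epsilon)$. To make the agent act patiently, the stakes must grow exponentially. They are bounded, so the growth must be interrupted, and each interruption exposes the impatience.

*With private randomness*, the stakes need only grow in expectation. They can stay small most of the time, which makes the interruptions exponentially rarer.

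**Overview of formal results.** Let $\theta=\ln\gamma_*/\ln\gamma\in(0,1)$. For an agent that is an $\epsilon$-optimizer at every history, the best achievable worst-case loss as $\epsilon\to0$ is as follows.

| Criterion | Deterministic utility | Randomized utility |
|---|---|---|
| Worst time | $f_{\rm disc}(\gamma,\gamma_*)+O(\epsilon)$ (Theorem 5) | $\Theta(\epsilon^{\theta/(1+\theta)})$ (Theorem 8) |
| Time average | $\dfrac{(1+o(1))\,\gamma_*\ln(\gamma_*/\gamma)}{(1-\gamma_*)^2\ln(1/\epsilon)}$ (Theorem 7) | $\Theta(\epsilon^{\theta/(1+\theta)})$ (Theorem 8) |

Theorem 6 gives the limiting trade-off over the first $T$ steps. Theorem 4 treats self-modifying agents that are only known to be $\epsilon$-optimizers at the start.

For example, suppose that $\gamma=\gamma_*^2$ is close to $1$, so the agent has half the correct horizon. Every deterministic utility function can lose about $41\%$ of the maximum value $1/(1-\gamma_*)$. The best randomized one loses $\Theta(\epsilon^{1/3})$.

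## 2 Assumptions and rationale

(i) *Unknown environment.* The designer knows the correct utility function $u^*$ and the numbers $\gamma,\gamma_*,\epsilon$. Only the agent knows the environment.

(ii) *Bounded utility.* Instantaneous utilities lie in $[0,1]$, as in [13]. This also fixes the scale on which $\epsilon$ is measured.

(iii) *Worst-case analysis.* The agent may follow any $\epsilon$-optimal policy, so ties can be broken unfavourably. The worst environment may depend on the time at which the loss is measured, except in Theorem 5.

(iv) *Available outcomes.* The upper bounds hold for every $u^*$. The lower bounds assume that there are at least two actions, and two perceptions $0,1$ such that $u^*$ equals $e$ on every history ending in $e\in\{0,1\}$. As in the examples of [13], beliefs need not have full support.

(v) *Fixed discount factors.* Throughout, $0<\gamma<\gamma_*<1$. The constants hidden in the theorem statements depend only on these two numbers.

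## 3 Preliminaries

At step $t\ge1$, the agent takes an action $a_t$ from a finite set $\mathcal A$ and receives a perception $e_t$ from a finite set. We write $h_t$ for the history of the first $t$ steps. The perception is drawn from the belief $\rho(\cdot\mid h_{t-1}a_t)$. The belief is correct, so we also call it the environment.

A policy maps histories to actions, and a utility function maps histories to $[0,1]$. The value of a policy is
$$V^\pi_{u,\gamma}(h_t)=\mathbb E\Big[\sum_{i\ge1}\gamma^{i-1}u(h_{t+i})\,\Big|\,h_t\Big].$$
Let $V_{u,\gamma}=\sup_\pi V^\pi_{u,\gamma}$. Some policy attains this supremum at all histories [6]. Write $V^*=V_{u^*,\gamma_*}$, and let $Q^*(ha)$ be the correct value of taking action $a$ and then acting optimally. Put $\lambda=\gamma_*/\gamma$.

We need the bound of [13, Theorem 13] for an arbitrary discount factor $\beta\in(0,\gamma_*]$. Let $k=k(\beta)$ be the least integer with $\beta^k\le1/2$. For $i\geq 1$, let $\Delta_i^\beta$ be the number
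$$\frac{1-\beta^{i-1}-\beta^i}{\beta^{i-1}(1-\beta)}$$
truncated to $[-1,1]$. Then $\Delta^\beta_i=-1$ for $i<k$ and $\Delta^\beta_i=1$ for $i>k$. No truncation occurs at $i=k$, and $\sum_i\beta^{i-1}\Delta^\beta_i=0$. This is the extremal sequence found in [13].

With $\mu_\beta=(\gamma_*/\beta)^{k-1}$, their bound is
$$\varphi(\beta):=f_{\rm disc}(\beta,\gamma_*)=\sum_{i\ge1}\gamma_*^{i-1}\Delta^\beta_i=\sum_{i\ge1}\big|\gamma_*^{i-1}-\mu_\beta\beta^{i-1}\big|.\tag{1}$$
For the last equality, subtract $\mu_\beta\sum_i\beta^{i-1}\Delta_i^\beta=0$ and compare signs. These formulas show that $\varphi$ is continuous, positive below $\gamma_*$ and zero at $\gamma_*$. They also give $\varphi(\beta)\to\gamma_*/(1-\gamma_*)$ as $\beta\to0$.

## 4 Definitions of redesigned agents

**Definition 1.** A policy $\pi$ is an *$\epsilon$-optimizer at $h$* if $V^\pi_{u,\gamma}(h)\ge V_{u,\gamma}(h)-\epsilon$. Its *loss* at $h$ is $L^\pi(h)=V^*(h)-V^\pi_{u^*,\gamma_*}(h)$.

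**Definition 2.** Let $f^t(u,\epsilon)$ be the supremum of $\mathbb E L^\pi(h_t)$ over all environments and all policies that are $\epsilon$-optimizers at every history. Define $f^t_{\rm sm}(u,\epsilon)$ in the same way, requiring $\epsilon$-optimality only at the empty history.

The second quantity describes the self-modifying agents of [13]. Under their modification-independence assumption, such an agent induces an ordinary policy on world actions. Their definition of an $\epsilon$-optimizer agrees with ours when the agent is able to modify itself into an optimal policy.

**Definition 3.** A *randomized utility function* consists of an exogenous random sequence of *coins* $c_1,c_2,\dots$ from a finite set, and a function $u(h_t,c_1,\dots,c_t)\in[0,1]$. The agent sees $c_t$ just before choosing $a_t$. The environment and $u^*$ remain functions of actions and perceptions only.

With coins, policies and values are also conditioned on the coins seen so far. The functions $V^*$ and $Q^*$ do not depend on them.

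Let $G_t=V^*(h_t)-Q^*(h_ta_{t+1})\ge0$. With or without coins,
$$\mathbb E L^\pi(h_t)=\mathbb E G_t+\gamma_*\mathbb E L^\pi(h_{t+1})=\sum_{i\ge0}\gamma_*^i\,\mathbb E G_{t+i}.\tag{2}$$
In particular, $f^t\ge\gamma_*f^{t+1}$.

## 5 Exposition of the results

### 5.1 Impatience can be cancelled at the start

**Theorem 4.** *For $0<\epsilon<1$ and $t\ge0$,*
$$\inf_u f^t_{\rm sm}(u,\epsilon)=\Theta\big(\min(\epsilon^\theta/\gamma_*^t,\,1)\big).$$
*One deterministic $u$ achieves the upper bound for all $t$. The lower bound also holds for randomized $u$.*

Thus an impatient $\epsilon$-optimizer can be turned into a patient $O(\epsilon^\theta)$-optimizer. It may then deteriorate in the way described in [13, Theorem 7]. The remaining results concern agents whose optimization never deteriorates.

### 5.2 Impatience returns under every deterministic utility function

**Theorem 5.** *For every deterministic $u$, there are an environment and a perfect optimizer whose history is deterministic and satisfies*
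$$\limsup_{t\to\infty}L^\pi(h_t)\ge f_{\rm disc}(\gamma,\gamma_*).$$
*Consequently, $\varphi(\gamma)\le\inf_u\sup_tf^t(u,\epsilon)\le\varphi(\gamma)+\mu_\gamma\epsilon$ for all $\epsilon\ge0$.*

For a perfect optimizer, the correct utility function is therefore exactly minimax. Deferred payments, nonlinear bonuses and rewards for the agent's own forecasts cannot improve on it.

The designer can, however, postpone the loss.

**Theorem 6.** *Let $\epsilon\to0$ and $T\to\infty$ so that $\gamma\epsilon^{-1/T}\to\beta_0\in[\gamma,\infty]$. Then, over deterministic $u$,*
$$\inf_u\max_{t\le T}f^t(u,\epsilon)\longrightarrow f_{\rm disc}\big(\min(\beta_0,\gamma_*),\gamma_*\big).$$

Over $T$ steps, precision $\epsilon$ is worth a factor of $\epsilon^{-1/T}$ in the discount factor. Full patience can be maintained for about $\ln(1/\epsilon)/\ln\lambda$ steps. The next theorem shows that restarting at this interval is optimal on average.

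**Theorem 7.** *As $\epsilon\to0$, over deterministic $u$,*
$$\inf_u\liminf_{T\to\infty}\frac1T\sum_{t<T}f^t(u,\epsilon)=(1+o(1))\frac{\gamma_*\ln\lambda}{(1-\gamma_*)^2\ln(1/\epsilon)}.$$
*The same holds with $\limsup$ in place of $\liminf$.*

### 5.3 A private lottery cancels impatience at all times

**Theorem 8.** *Let $\omega=\theta/(1+\theta)=\ln\gamma_*/\ln(\gamma\gamma_*)$ and $0<\epsilon<1$. There is a randomized utility function with*
$$\sup_tf^t(u,\epsilon)\le\frac1{1-\gamma_*}\Big(\frac1\gamma+\frac1{(1-\gamma_*)^2}\Big)\epsilon^\omega.$$
*Conversely, every randomized utility function satisfies*
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}f^t(u,\epsilon)=\Omega(\epsilon^\omega).$$

The construction multiplies $u^*$ by a random stake. Usually the stake rests at a small value. With a small probability it jumps, grows by a factor of $\lambda$ per step until it reaches $1$, and then returns to rest. Even at rest, its expectation grows by the factor $\lambda$. The use of rare high stakes is reminiscent of Becker's trade-off between the probability and the size of a fine [1].

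The lower bound rests on a structural fact, Lemma 13. If an impatient agent acts patiently in every environment, then its own optimal value must be almost independent of the environment. Such weak incentives are easily overridden by optimization error.

## 6 Future work

**Public randomness.** Theorem 8 uses the fact that the environment cannot offer bets on the coins. We have not determined the rate when it can.

**Long horizons.** Our constants are not optimized for $\gamma_*\to1$. A version of Theorem 8 that is sharp in this limit would show when the lottery is useful at moderate precision.

**Restricted environments.** The environments in our lower bounds are not limited to a fixed number of states. Small Markov decision processes may allow better guarantees.

## 7 Derivation of the results

### 7.1 Impatience can be cancelled at the start

All our deterministic upper bounds come from the following lemma.

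**Lemma 9.** *Let $u(h_s)=X_su^*(h_s)$ for numbers $X_s\in[0,1]$, and let $\beta\in[\gamma,\gamma_*]$. Suppose that $X_{t+1}>0$ and $X_{t+i}\le(\beta/\gamma)^{i-1}X_{t+1}$ for all $i\ge1$, with equality for $i\le d$. If $\pi$ is an $\epsilon$-optimizer at $h_t$, then*
$$L^\pi(h_t)\le\varphi(\beta)+\mu_\beta\Big(\frac{\epsilon}{X_{t+1}}+\frac{\beta^d}{1-\beta}\Big).$$

*Proof.* Call the expression in parentheses $\eta$. For every policy $\pi'$,
$$V^{\pi'}_{u^*,\beta}(h_t)-\frac{\beta^d}{1-\beta}\le\frac{V^{\pi'}_{u,\gamma}(h_t)}{X_{t+1}}\le V^{\pi'}_{u^*,\beta}(h_t).$$
Hence $\pi$ is within $\eta$ of optimal for $(u^*,\beta)$.

Let $\Delta_i\in[-1,1]$ be the expectation of $u^*(h_{t+i})$ under a policy optimal for $(u^*,\gamma_*)$, minus its expectation under $\pi$. Then $\sum_i\beta^{i-1}\Delta_i\le\eta$. By (1),
$$L^\pi(h_t)=\sum_i(\gamma_*^{i-1}-\mu_\beta\beta^{i-1})\Delta_i+\mu_\beta\sum_i\beta^{i-1}\Delta_i\le\varphi(\beta)+\mu_\beta\eta.\qquad\square$$

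Fix a partition of $\mathcal A$ into two nonempty *sides* $\mathcal A_0,\mathcal A_1$. Let $\rho_i^{t,d}$ be the environment that emits $0$ for the first $t+d$ steps. Afterwards, it emits $1$ forever if $a_{t+1}\in\mathcal A_i$, and $0$ forever otherwise. Choosing the wrong side gives $G_t=\gamma_*^d/(1-\gamma_*)$. For a fixed policy, $a_{t+1}$ has the same law in both environments. So in one of them, the policy chooses the wrong side with probability at least $1/2$.

Recall **Theorem 4:** *the optimal value of $f^t_{\rm sm}$ is $\Theta(\min(\epsilon^\theta/\gamma_*^t,1))$.*

*Proof.* Let $N\geq1$ be the least integer with $\gamma^N/(1-\gamma)\le\epsilon$. Then $\gamma^N=\Theta(\epsilon)$ and $\gamma_*^N=\Theta(\epsilon^\theta)$.

**Upper bound.** Take $X_s=\lambda^{s-N}$ for $s\le N$ and $X_s=0$ afterwards. By Lemma 9 with $\beta=\gamma_*$, the initial loss is at most
$$\epsilon\lambda^{N-1}+\frac{\gamma_*^N}{1-\gamma_*}=O(\epsilon^\theta).$$
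By (2), the expected loss at time $t$ is at most $\gamma_*^{-t}$ times this. It is also at most $1/(1-\gamma_*)$.

**Lower bound.** Let $\pi$ maximize the expected discounted utility of the first $N$ steps when all perceptions are $0$. Put $d=\max(N-t,0)$. In both environments $\rho_i^{t,d}$, this policy is an $\epsilon$-optimizer at the empty history. In one of them, its expected loss at time $t$ is at least $\gamma_*^d/(2(1-\gamma_*))$. $\square$

### 7.2 Impatience returns under every deterministic utility function

Fix a deterministic $u$. We first remove its dependence on actions. For $z\in\{0,1\}^\infty$, define
$$F(z)=\max_{a\in\mathcal A^\infty}\sum_{t\ge1}\gamma^{t-1}u(a_1z_1\dots a_tz_t),\qquad v(z)=\sum_{t\ge1}\gamma_*^{t-1}z_t.$$
The maximum exists by compactness. If $z$ and $z'$ agree in their first $t$ symbols, then
$$|F(z)-F(z')|\le\frac{\gamma^t}{1-\gamma}.\tag{3}$$
For a finite binary word $x$, define the *stake* after $x$ as $s(x)=F(x1^\infty)-F(x0^\infty)$. Put
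$$\sigma_t=\gamma^{-t}\max_{|x|=t}s(x)\le\frac1{1-\gamma}.$$

**Lemma 10.** *Let $z\in\{0,1\}^\infty$ and let $J$ be a set of times. For each $t\in J$, let $Z_t$ be a random infinite binary sequence with finitely many values, such that*
$$\mathbb EF(z_{\le t}Z_t)\le F(z)+\epsilon\gamma^t.$$
*Then there are an environment and a policy, $\epsilon$-optimal at every history, whose history is deterministic and satisfies $L^\pi(h_t)\ge\mathbb Ev(Z_t)-v(z_{>t})$ for all $t\in J$.*

*Proof.* Let the action sequence $a$ attain $F(z)$. The environment emits $z$, with one exception. If the agent first departs from $a$ at step $t+1$ for some $t\in J$, then the perceptions from that step onwards are $Z_t$. Let $\pi$ follow $a$ on the prefixes $h_j$ of $a_1z_1a_2z_2\dots$, and act optimally for $(u,\gamma)$ at all other histories.

The total utility of $\pi$ is $F(z)$. Consider any other policy started at $h_j$. If it triggers no exception, its total utility is at most $F(z)$. Otherwise it triggers one at a deterministic time $t\ge j$, and its expected total utility is at most
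$$\mathbb EF(z_{\le t}Z_t)\le F(z)+\epsilon\gamma^j.$$
Thus $\pi$ is an $\epsilon$-optimizer at $h_j$. Finally, at $h_t$ with $t\in J$, departing has correct value $\mathbb Ev(Z_t)$, whereas $\pi$ obtains $v(z_{>t})$. $\square$

**Lemma 11.** *For each $\beta\in(0,\gamma_*)$, there are a binary sequence $y$ and a random binary sequence $Z$ with at most two values such that $\mathbb Ev(Z)-v(y)=\varphi(\beta)$, and every word $x$ satisfies at least one of the following:*

*(a) $F(xy)>\mathbb EF(xZ)$;*

*(b) $s(x')\ge\beta^js(x)$ for some extension $x'$ of $x$ by $j$ symbols, where $1\le j\le k(\beta)$.*

*Proof.* Take $y=1^m0^\infty$ and $Z=0^\nu1^\infty$, where $\nu\in\{k-1,k\}$ is random.

- If $\Delta_k^\beta<0$, let $m=k$ and $\Pr(\nu=k-1)=1+\Delta_k^\beta$.
- Otherwise, let $m=k-1$ and $\Pr(\nu=k-1)=\Delta_k^\beta$.

Since $\Delta_1^\beta<0$, we always have $m\ge1$. In both cases, the expected $i$-th symbol of $Z$ minus the $i$-th symbol of $y$ equals $\Delta_i^\beta$. Summing with weights $\gamma_*^{i-1}$ gives $\mathbb Ev(Z)-v(y)=\varphi(\beta)$. Summing with weights $\beta^{i-1}$ gives $\beta^m+\mathbb E\beta^\nu=1$.

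By the definition of the stake,
$$F(xy)-\mathbb EF(xZ)=s(x)-s(x1^m)-\mathbb Es(x0^\nu).$$
If (b) fails, the right side is strictly greater than $s(x)(1-\beta^m-\mathbb E\beta^\nu)=0$. $\square$

**Corollary 12.** *Let $\beta\in(0,\gamma_*)$. If $f^t(u,\epsilon)<\varphi(\beta)$, then $\sigma_t>\epsilon$ and $\sigma_{t+j}\ge(\beta/\gamma)^j\sigma_t$ for some $1\le j\le k(\beta)$.*

*Proof.* Let $x$ maximize the stake among words of length $t$. If $\sigma_t\le\epsilon$, apply Lemma 10 with $J=\{t\}$, $z=x0^\infty$ and $Z_t=1^\infty$. This gives a loss of $1/(1-\gamma_*)\ge\varphi(\beta)$, a contradiction.

If (a) holds at $x$, then taking $z=xy$ and $Z_t=Z$ gives a loss of at least $\varphi(\beta)$, again a contradiction. So (b) holds. $\square$

Recall **Theorem 5:** *in some environment, a perfect optimizer has $\limsup_tL^\pi(h_t)\ge\varphi(\gamma)$.*

*Proof.* Suppose first that some word $x$ has $s\le0$ on all its extensions, including itself. Apply Lemma 10 with $\epsilon=0$, $z=x0^\infty$ and $Z_t=1^\infty$ for all $t\ge|x|$. The loss is $1/(1-\gamma_*)$ at all these times.

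Otherwise, every word has an extension with positive stake. Fix $\beta\in(\gamma,\gamma_*)$. Starting from a positive stake, alternative (b) cannot be iterated forever, since $s(x)\le\gamma^{|x|}/(1-\gamma)$. Hence every word has an extension $x$ satisfying (a).

By (3) and the continuity of $v$, there is a nonempty prefix $y'$ of $y$ such that every $z$ beginning with $xy'$ satisfies
$$F(z)>\mathbb EF(xZ)\qquad\text{and}\qquad\mathbb Ev(Z)-v(z_{>|x|})\ge\varphi(\beta)-(\beta-\gamma).$$
Repeat the construction from $xy'$, using a sequence of values of $\beta$ decreasing to $\gamma$. This defines one infinite sequence $z$ and infinitely many times at which Lemma 10 applies with $\epsilon=0$. The continuity of $\varphi$ gives the claim.

For the upper bound, take $u=u^*$ and apply Lemma 9 with $\beta=\gamma$ and $d\to\infty$. $\square$

Recall **Theorem 6:** *if $\gamma\epsilon^{-1/T}\to\beta_0$, the optimal loss up to time $T$ tends to $\varphi(\min(\beta_0,\gamma_*))$.*

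*Proof.* The quantity $\epsilon(\beta/\gamma)^T$ tends to $0$ for fixed $\beta<\beta_0$, and to $\infty$ for fixed $\beta>\beta_0$.

**Upper bound.** If $\beta_0=\gamma$, use $u^*$. Otherwise, fix $\gamma<\beta<\min(\beta_0,\gamma_*)$ and $d\geq 1$. Take $X_s=(\beta/\gamma)^{s-T-d}$ for $s\le T+d$ and $X_s=0$ afterwards. For $t\le T$, Lemma 9 gives
$$f^t\le\varphi(\beta)+\mu_\beta\Big(\epsilon(\beta/\gamma)^{T+d}+\frac{\beta^d}{1-\beta}\Big).$$
Pass to the limit, then let $d\to\infty$, and finally let $\beta\uparrow\min(\beta_0,\gamma_*)$.

**Lower bound.** There is nothing to prove unless $\beta_0<\gamma_*$. Fix $\beta\in(\beta_0,\gamma_*)$ and suppose that $f^t<\varphi(\beta)$ for all $t\le T$. Iterating Corollary 12 from time $0$ gives a time $t'>T$ with $\sigma_{t'}>\epsilon(\beta/\gamma)^T$. The right side does not depend on $u$ and eventually exceeds $1/(1-\gamma)$, which is impossible. Now let $\beta\downarrow\beta_0$. $\square$

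Recall **Theorem 7:** *the optimal time average is asymptotic to $\gamma_*\ln\lambda/((1-\gamma_*)^2\ln(1/\epsilon))$.*

*Proof.* **Upper bound.** Let the multipliers $X_s$ repeat the sequence $\lambda^{1-N},\dots,\lambda^{-1},1$. When $X_{t+1}=\lambda^{1-d}$, Lemma 9 gives $f^t\le\epsilon\lambda^{d-1}+\gamma_*^d/(1-\gamma_*)$. The average over a period is therefore at most
$$\frac1N\Big(\frac{\epsilon\lambda^N}{\lambda-1}+\frac{\gamma_*}{(1-\gamma_*)^2}\Big).$$
Take $N=\big\lfloor\big(\ln(1/\epsilon)-\sqrt{\ln(1/\epsilon)}\big)/\ln\lambda\big\rfloor$, so that $\epsilon\lambda^N\to0$.

**Lower bound.** The potential $p_t=\ln\max(\sigma_t,\epsilon)$ lies in an interval of length $\Lambda=\ln\frac1{\epsilon(1-\gamma)}$. Fix $\beta\in(\gamma,\gamma_*)$, a positive $\alpha<\min(\gamma,1/2)$, and an integer $B\geq1$. Starting at $t=0$, apply the first applicable rule below until $t\ge T$.

1. If $f^t<\varphi(\beta)$, move to the time $t+j$ given by Corollary 12. The potential rises by at least $j\ln(\beta/\gamma)$.
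2. If $f^t<\varphi(\alpha)$, move to $t+1$. Since $k(\alpha)=1$, Corollary 12 shows that the potential falls by at most $\ln(\gamma/\alpha)$.
3. Otherwise, move to $t+B$. The potential falls by at most $\Lambda$.

Let $n_2$ and $n_3$ count the uses of rules 2 and 3. Summing the changes in potential gives
$$\Lambda\ge(T-n_2-Bn_3)\ln(\beta/\gamma)-n_2\ln(\gamma/\alpha)-n_3\Lambda.\tag{4}$$

Put $S_T=\sum_{t<T}f^t$. Then $n_2\le S_T/\varphi(\beta)$. If rule 3 is used at time $t$, then (2) gives $f^{t-i}\ge\gamma_*^i\varphi(\alpha)$ for $0\le i\le t$. The uses of rule 3 are at least $B$ steps apart, so the windows $(t-B,t]$ are disjoint. All but possibly the first consist of nonnegative times. Therefore
$$n_3\le1+\frac{S_T}w,\qquad\text{where } w=\varphi(\alpha)\frac{1-\gamma_*^B}{1-\gamma_*}.$$
Substituting into (4) yields
$$\liminf_{T\to\infty}\frac{S_T}T\ge\frac{\ln(\beta/\gamma)}{\Lambda/w+K},\qquad K=\frac{\ln(\beta/\alpha)}{\varphi(\beta)}+\frac{B\ln(\beta/\gamma)}w.$$
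Here $K$ depends on neither $u$ nor $\epsilon$. Multiply by $\ln(1/\epsilon)$ and let $\epsilon\to0$. Then let $\beta\uparrow\gamma_*$, $\alpha\downarrow0$ and $B\to\infty$, so that $w\to\gamma_*/(1-\gamma_*)^2$. $\square$

### 7.3 A private lottery cancels impatience at all times

Lemma 10 does not apply to randomized utility functions, because the environment can no longer predict the agent's actions. We compare the agent's optimal values in different environments instead.

Fix a randomized $u$. Let $M(\rho)$ be the agent's optimal expected total utility in $\rho$, averaged over all coins. Define
$$I_t=\gamma^{-t}\sup\{M(\rho)-M(\rho'):\ \rho,\rho'\text{ agree on the first }t\text{ steps}\}.$$
Here agreement means that $\rho(\cdot\mid ha)=\rho'(\cdot\mid ha)$ whenever $h$ has fewer than $t$ steps. We have $0\le I_t\le1/(1-\gamma)$.

**Lemma 13.** *There are an integer $n\geq1$ and a constant $C$, depending only on $\gamma,\gamma_*$, such that for all $t$,*
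$$I_t\le\tfrac12I_{t+n}+Cf^t(u,\epsilon).$$

*Proof.* Put $g=\gamma_*^n$ and $r=\lceil2/g\rceil$. Since $\gamma<\gamma_*$, we can choose $n$ so that $(r+3)\gamma^n\le1/2$. Given $\rho,\rho'$ that agree on the first $t$ steps, we transform $\rho$ into $\rho'$ by moves that decrease $M$ only slightly.

**Heads and tails.** Let $h$ be a history of $t$ steps, without its coins, and let $a$ be an action. The *head* of $ha$ is the part of the environment that generates perceptions $t+1,\dots,t+n$ after $ha$. Its *tail* generates all later perceptions.

The *head value* is $(1-\gamma_*)Q^*(ha)$, computed with a tail that emits only zeros. It lies in $[0,1-g]$. Every number in this interval is the value of some head, for example one that emits independent Bernoulli perceptions. A tail of ones adds $g$ to $(1-\gamma_*)Q^*(ha)$. The head value of a side $\mathcal A_i$ at $h$ is the maximum over its actions.

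Call an environment *separated* if at every $h$ there is a *leading* side and a *trailing* side such that:

- the leading side has tails of ones, and the trailing side has tails of zeros;
- the head value of the leading side is at least that of the trailing side minus $g/2$.

In a separated environment, a trailing action gives $G_t\ge g/(2(1-\gamma_*))$.

**Moves.** Each move acts at all $h$ simultaneously.

A *tail move* changes only tails. It decreases $M$ by at most $\gamma^{t+n}I_{t+n}$.

A *head move* changes the heads of the trailing sides in a separated environment. Let $\pi$ be a perfect optimizer before the move. By (2), it takes a trailing action at step $t+1$ with probability $p\le2(1-\gamma_*)f^t/g$. Running $\pi$ after the move changes its trajectory only on this event, and only after step $t$. So $M$ decreases by at most $p\gamma^t/(1-\gamma)$.

**The transformation.** Begin with a tail move that, at each $h$, gives ones to a side with the largest head value and zeros to the other. The result is separated.

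A *round* consists of a head move followed by the tail move that swaps ones and zeros between the sides. Suppose the leading side at $h$ has head value $w$. If the new heads give the other side a value of at least $w-g/2$, then that side leads after the round.

Perform $r$ rounds, each installing heads of value $\max(w-g/2,0)$. Every leading side now has head value $0$. One further round can therefore install the heads of $\rho'$ on the trailing sides, which then lead. Finish with a head move that installs the remaining heads of $\rho'$, and a tail move that installs its tails.

We have used $r+3$ tail moves and $r+2$ head moves. Hence
$$\gamma^{-t}\big(M(\rho)-M(\rho')\big)\le(r+3)\gamma^nI_{t+n}+\frac{2(r+2)(1-\gamma_*)}{g(1-\gamma)}f^t.\qquad\square$$

**Lemma 14.** *For all $t\ge0$, $d\ge1$ and $\epsilon>0$,*
$$f^t(u,\epsilon)\ge\frac{\gamma_*^d}{1-\gamma_*}\Big(\frac12-\frac{2\gamma^dI_{t+d}}\epsilon\Big).$$

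*Proof.* We use a two-point argument with $\rho_i=\rho_i^{t,d}$. Let $\bar\rho$ emit $t+d$ zeros, followed by all ones or all zeros with equal probability. For every policy, the law of the trajectory in $\bar\rho$ is the average of its laws in $\rho_0$ and $\rho_1$.

Let $\pi$ be optimal for $(u,\gamma)$ in $\bar\rho$. Let $R_i\ge0$ be the amount by which its expected total utility in $\rho_i$ falls short of $M(\rho_i)$. Then
$$R_0+R_1=M(\rho_0)+M(\rho_1)-2M(\bar\rho)\le2\gamma^{t+d}I_{t+d}.$$
Choose $i$ such that $\pi$ takes the wrong side in $\rho_i$ with probability at least $1/2$. We work in this environment.

Write $R(h)=V_{u,\gamma}(h)-V^\pi_{u,\gamma}(h)$, where $h$ now includes the observed coins. Let $\tau$ be the first time at which $R(h_\tau)>\epsilon$. Let $\pi'$ follow $\pi$ before $\tau$ and act optimally from $\tau$ onwards. Before $\tau$, the value of $\pi'$ is at least that of $\pi$. Thus $\pi'$ is an $\epsilon$-optimizer at every history.

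The gain of $\pi'$ over $\pi$ cannot exceed $R_i$, so
$$\epsilon\gamma^t\Pr(\tau\le t)\le\mathbb E\big[\gamma^\tau R(h_\tau)\mathbf 1_{\tau<\infty}\big]\le R_i\le2\gamma^{t+d}I_{t+d}.$$
When $\tau>t$, both policies take the same action at step $t+1$. So $\pi'$ takes the wrong side with probability at least $\frac12-2\gamma^dI_{t+d}/\epsilon$. $\square$

Recall **Theorem 8:** *with randomized utility functions, the optimal loss is $\Theta(\epsilon^\omega)$, both at the worst time and on average.*

*Proof.* Let $N=\lceil\ln\epsilon/\ln(\gamma\gamma_*)\rceil$. Then
$$\gamma_*\epsilon^\omega\le\gamma_*^N\le\epsilon^\omega\qquad\text{and}\qquad\epsilon^\omega\le\epsilon\gamma^{-N}\le\epsilon^\omega/\gamma.\tag{5}$$

**Upper bound.** The coins form a Markov chain on $\{0,1,\dots,N\}$, started in the resting state $0$. From $0$, the chain moves to $N$ with probability $q=\gamma_*^N$ and otherwise stays. From $j\ge1$, it moves to $j-1$. The utility at step $t$ is $X(c_t)u^*(h_t)$, where
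$$X(j)=\lambda^{1-j}\quad(j\ge1),\qquad X(0)=\frac{q\lambda^{1-N}}{\lambda-1+q}.$$
All these multipliers lie in $[\gamma^N,1]$. If $c'$ denotes the successor of $c$, then
$$\gamma\,\mathbb EX(c')\le\gamma_*X(c),\quad\text{with equality unless }c=1.\tag{6}$$

The agent's optimal value $W(h,c)$ is the bounded fixed point of the monotone contraction
$$(\mathcal TY)(h,c)=\max_a\mathbb E\big[X(c)u^*(hae)+\gamma Y(hae,c')\big].$$
Here $e$ and $c'$ are independent, and the law of $e$ does not depend on $c$. Define $D(j)=\gamma_*^j/(1-\gamma_*)$ for $j\ge1$, and $D(0)=D(N)$. We claim that
$$X(c)\big(V^*(h)-D(c)\big)\le W(h,c)\le X(c)V^*(h).\tag{7}$$

For $Y=XV^*$, inequality (6) bounds the expectation in $\mathcal T$ by $X(c)Q^*(ha)$. Hence $\mathcal TY\le Y$, which proves the upper inequality. It also shows that the agent's value of action $a$ is at most $X(c)Q^*(ha)$.

Now let $Y=X(V^*-D)$. If $c\ne1$, then (6) is an equality and $\gamma_*D(c')\le D(c)$. So the expectation is at least $X(c)(Q^*(ha)-D(c))$. If $c=1$, the expectation equals
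$$Q^*(ha)-\big(\gamma_*-\gamma X(0)\big)\mathbb EV^*(hae)-\gamma X(0)D(0).$$
This is at least $Q^*(ha)-D(1)$, because both $V^*$ and $D(0)$ are at most $1/(1-\gamma_*)$. Hence $\mathcal TY\ge Y$, which proves (7).

An action $a$ chosen by an $\epsilon$-optimizer therefore satisfies
$$X(c)Q^*(ha)\ge W(h,c)-\epsilon\ge X(c)\big(V^*(h)-D(c)\big)-\epsilon.$$
Thus $G_t\le D(c_{t+1})+\epsilon\gamma^{-N}$. At any given time, each state $j\ge1$ has probability at most $q$, since it requires a jump at one particular step. Consequently,
$$\mathbb EG_t\le\epsilon\gamma^{-N}+D(0)+q\sum_{j=1}^ND(j)\le\epsilon\gamma^{-N}+\frac{\gamma_*^N}{(1-\gamma_*)^2}.$$
The stated bound follows from (2) and (5).

**Lower bound.** Let $u$ be arbitrary, and let $\bar f=\liminf_T\frac1T\sum_{t<T}f^t$. Take a sequence of values of $T$ along which this limit is attained. Since $I_t$ is bounded, shifting its index by a fixed amount changes its average by $o(1)$. Averaging Lemma 13 therefore gives
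$$\frac1T\sum_{t<T}I_t\le2C\bar f+o(1).$$
Averaging Lemma 14 with $d=N$ now gives
$$\bar f\ge\frac{\gamma_*^N}{1-\gamma_*}\Big(\frac12-\frac{4C\gamma^N\bar f}\epsilon\Big).$$
So either $\bar f\ge\epsilon\gamma^{-N}/(16C)$ or $\bar f\ge\gamma_*^N/4$. By (5), both bounds are $\Omega(\epsilon^\omega)$. $\square$
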